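# Exact Thresholds, Unbounded Gaps: Reversal Counts in Idealised Perpendicular Parking Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Backing into a bay can take fewer gear changes than driving in. Shavit (2026) proved this, with computer assistance, for one kinematic car, bay, aisle and start. When both tasks move forward first, reverse-in needs one reversal and forward-in two at required clearances from 0.1720 to 0.2833 m. We solve forward-in in that scene exactly for budgets of up to two reversals. Its best clearance is $d_1\approx0.0395$ m with one reversal and $d_2\approx0.3164$ m with two, each the root of an explicit equation. With a forward first gear, the count is therefore one against two precisely for $0\le d<d_2$. It becomes **one against four** from $d_2$ to 0.4412 m, and reverse-in needs strictly fewer reversals at **every** clearance below the static fit of 0.5 m.

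We then construct other perpendicular scenes in which both tasks have eventual access equal to the same static fit $F$, yet the gap is unbounded. For Shavit's car, the ratio of the two counts exceeds any given number in a suitable scene. For suitable long, tight-turning vehicles there is a scene and start where reverse-in keeps clearance $F$ with one reversal, while forward-in needs $\Theta(\varepsilon^{-3/2})$ reversals to keep $F-\varepsilon$.

**Keywords:** parking; bounded curvature; reversals; clearance; tractrix; nonholonomic constraints

---

## 1. Introduction

A driver who misjudges a tight bay stops, changes gear and tries again. Counting these corrections measures how hard the bay is to enter, even when the parked car fits equally well facing either way.

Shavit (2026) showed that the count can depend on the direction of entry. The proved difference is one reversal, on part of the clearance range, from one start. That leaves a natural question:

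> At which clearances does driving in cost more corrections than backing in, and how many more can it cost?

We first answer it in the original scene. The main step identifies the best way to back out of the bay: the outer front corner slides along the side wall and then around the corner of the mouth. A comparison argument shows that no other steering does better, and two exact thresholds follow.

We then let the scene vary. At a critical corner the body is forced to pivot about a particular point. The cost in reversals depends on how far that point lies from the rear-axle line, and the two tasks place that line differently.

Sections 4 and 5 state the results. Appendices A–C contain the longer proofs.

---

## 2. From certified bounds to exact thresholds

### 2.1 The result being improved

Write $A_K(T_F)$ and $A_K(T_R)$ for the best clearances of forward-in and reverse-in with at most $K$ reversals. To our knowledge, Shavit's bounds are the best available for the worked scene. All lengths below are in metres.

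| Quantity | Shavit (2026) | This paper |
|---|---|---|
| $A_1(T_F)$ | $\le0.1720002$ | $=d_1\approx0.0395$ |
| $A_2(T_F)$ | in $[0.2833,\,0.5]$ | $=d_2\approx0.3164$ |
| $A_1(T_R)$ | in $[0.4410,\,0.5]$ | in $[0.4412,\,0.45]$ |
| Clearances at which reverse-in provably needs fewer reversals (forward first gear) | $[0.1720,\,0.4410)$ | $[0,\,0.5)$ |
| Largest proved gap in the scene | 1 | 3 |

### 2.2 The ingredients are established prior art

Aisle-width formulas for each entry direction go back to Ricker (1948). Cai et al. (2022) classify perpendicular parking by manoeuvre count, and Barraquand and Latombe (1993) minimise reversals by search. Vorobieva et al. (2012) build entries by reversing multi-move exits, as our witnesses do.

The monotone motion of the turning centres is the tool of Shavit's Lemmas B1 and B3. Arguments with turning circles descend from Dubins (1957). The tractrix description of a trailing axle is classical (Freedman & Riemenschneider, 1983).

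Section 5 uses the condition for carrying a rectangle around a corner (Moretti, 2002). It also uses two ideas from nonholonomic planning: following an unconstrained path by small manoeuvres, and the $\varepsilon^{-2}$ cost of moving sideways with spare room $\varepsilon$ (Laumond et al., 1998; Jean, 2001).

---

## 3. The kinematic geometry

### 3.1 Model and margins

A pose consists of the rear-axle midpoint $z=(x,y)$ and the heading $\theta$. Put $u=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. The body is $z+[-r,L]u+[-b,b]n$, with $L>r>0$, length $\ell=L+r$ and width $w=2b$. Our $L$ is the axle-to-nose distance, which Shavit writes $L_f$.

A **run** is a motion with monotone signed arc length $s$ that satisfies

$$\mathrm dz=u\,\mathrm ds,\qquad \mathrm d\theta=\kappa\,\mathrm ds,\qquad |\kappa|\le1/R,\tag{1}$$

with $\kappa$ measurable. A path is a finite sequence of runs, and a reversal is a change of gear. Headings are followed continuously. A path is **$d$-clear** if the body always stays at distance at least $d$ from the obstacles. Reading a path backward exchanges the gears and preserves clearance.

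Forward-in must arrive in forward gear, and reverse-in in reverse. The margin $A_K(T)$ is the supremum of clearance over contact-free paths with at most $K$ reversals and either first gear. It is $-\infty$ if there is no such path. The count $K^*(T;d)$ is the least number of reversals that keeps clearance strictly above $d$, under a stated first-gear rule. Static fit $F$ is the clearance of the goal, and eventual access is $A_\infty=\sup_KA_K$.

### 3.2 Turning centres and corners

The left and right turning centres are $C=(g,p)=z+Rn$ and $C'=(g',p')=z-Rn$. Equation (1) gives

$$\mathrm dC=(1-R\kappa)u\,\mathrm ds,\qquad \mathrm dC'=(1+R\kappa)u\,\mathrm ds.\tag{2}$$

In words, both centres move only along $u$ in forward gear and only along $-u$ in reverse.

Put $B=R+b$ and $I=R-b$. The front-right, front-left and rear-right corners are

$$\begin{aligned}Q&=C+Lu-Bn=C'+Lu+In,\\ N&=C+Lu-In=C'+Lu+Bn,\\ V&=C-ru-Bn=C'-ru+In.\end{aligned}\tag{3}$$

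Let $\rho_f=\sqrt{B^2+L^2}$, $\rho_r=\sqrt{B^2+r^2}$, $\alpha=\arctan(L/B)$ and $\gamma=\arctan(r/B)$. With $\psi=\pi/2-\theta$,

$$\begin{aligned}Q&=C+\rho_f\bigl(\cos(\alpha-\psi),\ \sin(\alpha-\psi)\bigr),\\ N&=C'+\rho_f\bigl(-\sin(\theta-\alpha),\ \cos(\theta-\alpha)\bigr),\\ V_y&=p-\rho_r\cos(\theta-\gamma).\end{aligned}\tag{4}$$

For $0\le\theta\le\pi/2$, the corner $Q$ is easternmost, $N$ is highest and $V$ is lowest.

---

## 4. Exact access in the worked scene

### 4.1 Task definition

The free region is the union of the aisle $[-12,12]\times[-6,0]$ and the bay $[-1.4,1.4]\times[0,5.5]$. The mouth corners are $M_w=(-1.4,0)$ and $M_e=(1.4,0)$. We call the solid regions beside the bay the west and east quadrants, and the line $y=-6$ the far wall.

The car has $L=3.6$, $r=b=0.9$ and $R=2.7/\tan35^\circ\approx3.85600$. Hence

$$\rho_f\approx5.96486,\qquad\rho_r\approx4.84041,\qquad\alpha\approx37.1235^\circ,\qquad\gamma\approx10.7156^\circ.$$

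The start is $(-5.15,-3,0)$. The forward-in goal is $(0,1.4,\pi/2)$ and the reverse-in goal is $(0,4.1,-\pi/2)$. Both have $F=0.5$.

### 4.2 The sliding exit

Fix $0.039\le d\le0.45$ and write $Q=(X,Y)$. The no-slip condition $\mathrm dQ\cdot n=L\,\mathrm d\theta$ becomes

$$L\,\mathrm d\psi=\cos\psi\,\mathrm dX-\sin\psi\,\mathrm dY.\tag{5}$$

The **sliding exit** is a reverse run from the forward-in goal, in four pieces.

1. Hold full left lock until $X=1.4-d$. With $m=\sqrt{\rho_f^2-(R+1.4-d)^2}$, this piece ends at $Y=Y_0=1.4+m$ and $\tan(\psi/2)=(0.5-d)/(L+m)$.

2. Slide $Q$ down the line $X=1.4-d$ to $Y=0$. Equation (5) gives $\tan(\psi/2)=t\exp(-Y/L)$. The piece ends at $\psi_1=2\arctan t$, where
$$t=\frac{0.5-d}{L+m}\exp\frac{1.4+m}{L}.\tag{6}$$

3. Move $Q$ along $M_e-d(\cos\nu,\sin\nu)$, starting at $\nu=0$. With $\chi=\psi+\nu$, Eq. (5) gives $L\,\mathrm d\psi=d\sin\chi\,\mathrm d\nu$. Stop at $\chi=\alpha$, where $\nu$ and $\psi$ equal
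$$\beta=\int_{\psi_1}^{\alpha}\frac{L\,\mathrm d\chi}{L+d\sin\chi},\qquad\psi_e=\alpha-\beta.\tag{7}$$

4. Hold full left lock again. By Eq. (4), the centre is $(g^*,-P)$, where
$$g^*=1.4-(\rho_f+d)\cos\beta,\qquad P=(\rho_f+d)\sin\beta.\tag{8}$$

On pieces 2 and 3, the velocity of $Q$ has direction $-u\cos\chi-n\sin\chi$, with $\nu=0$ on piece 2. Since $\mathrm dQ=((1+b\kappa)u+L\kappa n)\,\mathrm ds$ and $0<\chi\le\alpha$, the car is reversing with $0<\kappa\le1/R$. Appendix B.1 checks its clearance.

**Lemma 1 (the sliding exit is optimal).** On any $d$-clear reverse run from the forward-in goal, $\max(p,p')\le-P$ at the first moment when $|\psi|=\psi_e$.

*Proof.* We compare the run with the sliding exit at equal heights of $Q$. Reflecting in $x=0$ if necessary, assume that $\psi=+\psi_e$ at that moment. Until then,

$$\frac{\mathrm dY}{\mathrm ds}\ge\frac{I\cos\psi-L|\sin\psi|}{R}>0,$$

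because $\tan\psi_e<L/B<I/L$. So $Y$ decreases from 5 and can serve as the parameter. Bars denote the sliding exit, on the range $Y\ge Y_e=-d\sin\beta$.

For $Y\ge Y_0$, Eq. (2) gives $p\le1.4=\bar p$. Since $p=Y-\rho_f\sin(\alpha-\psi)$ increases with $\psi$, we get $\psi\le\bar\psi$ there.

Now put $\mu=L\operatorname{arsinh}(\tan\psi)-X$. By Eq. (5),

$$-\frac{\mathrm d\mu}{\mathrm dY}=\tan\psi=\sinh\frac{\mu+X}{L}.$$

The first equality gives $\mu\le\bar\mu$ at $Y_0$. For $Y_e\le Y\le Y_0$, clearance from the east quadrant forces $X\le\bar X$. Thus $\mu$ is a subsolution, in the variable $-Y$, of the scalar equation solved by $\bar\mu$. Comparison gives $\mu\le\bar\mu$, and hence $\psi\le\bar\psi$.

The run therefore reaches $\psi_e$ only when $Y\le Y_e$. At that moment $p'<p\le Y_e-\rho_f\sin\beta=-P$. $\square$

### 4.3 Two thresholds

Differentiating Eq. (6) in $d$ gives $\mathrm d\psi_1/\mathrm dd<-0.6$ on our range. Equation (7) then gives $\mathrm d\beta/\mathrm dd>0.6(0.88)-(1-\cos\alpha)/L>0$. So $P$ increases with $d$, while $t$ and $\psi_e$ decrease.

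The last arc of the sliding exit clears the far wall at every heading exactly when

$$f_1(d):=6-d-P-\rho_r\ \ge0.\tag{9}$$

When $f_1(d)\le0$, it comes within $d$ of that wall at the heading $\theta^*\in[\gamma,\pi/2)$ given by $\rho_r\cos(\theta^*-\gamma)=6-d-P$. A forward right-lock arc from there keeps its whole swept disc in $y\le-d$ exactly when

$$f_2(d):=P+2R\cos\theta^*-\rho_f-d\ \ge0.\tag{10}$$

Both functions strictly decrease. For $f_2$, this holds because $\cos\theta^*$ falls at least $1/B$ times as fast as $d+P$ rises, and $2R>B$. Direct evaluation gives the following values, with $\psi_e$ in radians.

| $d$ | $t$ | $\psi_e$ | $g^*$ | $P$ | Sign test |
|---|---|---|---|---|---|
| 0.039 | 0.23393 | 0.46066 | −4.4989 | 1.11776 | $f_1=+0.0028$ |
| 0.040 | 0.23348 | 0.45983 | −4.4989 | 1.12285 | $f_1=-0.0033$ |
| 0.316 | 0.09896 | 0.21276 | −4.2955 | 2.64774 | $f_2=+0.0033$, $\theta^*=61.87^\circ$ |
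| 0.317 | 0.09844 | 0.21180 | −4.2939 | 2.65364 | $f_2=-0.0042$, $\theta^*=61.97^\circ$ |
| 0.450 | 0.02759 | 0.07908 | −4.0047 | 3.45541 | |

Let $d_1\in(0.039,0.040)$ be the root of $f_1$, and $d_2\in(0.316,0.317)$ the root of $f_2$. Numerically, $d_1\approx0.0395$ and $d_2\approx0.3164$.

**Theorem 1 (exact thresholds).** In the worked scene,

$$\boxed{A_0(T_F)=-\infty,\qquad A_1(T_F)=d_1,\qquad A_2(T_F)=d_2.}$$

In addition,

$$A_4(T_F)\ge0.45,\qquad A_6(T_F)=0.5,\qquad 0.4412\le A_1(T_R)\le0.45,\qquad A_3(T_R)=0.5.$$

If both tasks move forward first, the counts are as follows.

| Required clearance | $K^*(T_R;d)$ | $K^*(T_F;d)$ |
|---|---|---|
| $0\le d<d_2$ | 1 | 2 |
| $d_2\le d<0.4412$ | 1 | 4 |
| $0.4412\le d<0.45$ | 1 or 3 | 4 |
| $0.45\le d<0.5$ | 3 | 4 or 6 |

*Proof.* Appendix A proves the upper bounds other than the trivial $A_K\le F$, and Appendix B gives the witnesses. Every witness opens forward except the one for $A_1(T_F)$. With a forward first gear, reverse-in counts are odd and forward-in counts are even. The table follows. $\square$

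Shavit's numerical search found no collision-free one-reversal forward-in path. Theorem 1 shows that one exists, with just under 4 cm to spare.

### 4.4 First gear and start position

**Corollary 1 (the exact window).** The counts $(1,2)$ under a forward first gear, $(1,2)$ under a free first gear and $(2,3)$ under a reverse first gear hold together exactly when $d_1\le d<d_2$.

*Proof.* Lemma A1(a) excludes a zero-reversal reverse-in path. The free-gear counts are therefore $(1,2)$ exactly on this window. A short out-and-back prefix changes the first gear at the cost of one reversal (Shavit, 2026, Appendix B.2b). Together with parity, this gives $(2,3)$ there. $\square$

**Corollary 2 (a start-independent obstruction).** In the worked aisle and bay, forward-in needs at least two reversals to keep clearance above $d_2$ from any start parallel to the aisle. No smaller constant has this property.

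*Proof.* Read a path with at most one reversal backward. By Lemma A3 below, its heading stays in $(\alpha,\pi-\alpha)$. For sharpness, continue the forward arc of the two-reversal witness in Appendix B.2 to heading 0, and use that pose as the start. $\square$

---

## 5. Scenes in which the gap is unbounded

In the worked scene both counts are bounded. Equal fit and equal eventual access do not guarantee this in general.

Take any car as in §3.1. Choose $\phi\in(0,\pi/2)$ and $F>0$ with

$$w+F<\ell\sin\phi\cos\phi.\tag{11}$$

The **critical scene** with these parameters has an infinite aisle $-W\le y\le0$ and a bay $[-h,h]\times[0,\ell+2F]$, where

$$W=F+\ell\sin^3\phi+(w+F)\cos\phi,\qquad 2h=F+\ell\cos^3\phi+(w+F)\sin\phi.\tag{12}$$

An admissible start has heading 0, with the body in the aisle and more than $F$ from both boundary lines. The two goals face opposite ways and share one footprint. It is parallel to the bay, at distance $F$ from the back wall and more than $F$ from each side wall. It need not be centred. Static fit is then $F$ for both tasks.

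Define the **axle offsets**

$$e(T_F)=\ell\sin^2\phi-r,\qquad e(T_R)=\ell\sin^2\phi-L.$$

Each is the signed distance from the rear-axle line to the pivot forced at the tightest pose.

**Theorem 2 (the three-halves law).** There are constants $c_1,c_2>0$, depending only on the car, with the following property. In every critical scene, for every admissible start and goal, either task $T$ and any first-gear rule,

$$\boxed{c_1\,e(T)^2\le\liminf_{\varepsilon\downarrow0}\varepsilon^{3/2}K^*(T;F-\varepsilon)\le\limsup_{\varepsilon\downarrow0}\varepsilon^{3/2}K^*(T;F-\varepsilon)\le c_2\,|e(T)|.}$$

In particular, $A_\infty(T_F)=A_\infty(T_R)=F$.

Appendix C gives the proof.

**Corollary 3 (unbounded separation).**

(a) Suppose $\sqrt{Lr}\ge w$, as holds for the worked car. For every $M$ there is a critical scene in which, from each admissible start, $K^*(T_F;d)\ge M\,K^*(T_R;d)$ for all $d<F$ close enough to $F$.

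(b) Suppose $\sqrt{Lr}>w+F$ and $\sqrt{Lr}\ge R+b$. There are a critical scene, an admissible goal and a line of admissible starts for which, with a forward first gear,

$$K^*(T_R;d)=1\quad(0\le d<F),\qquad K^*(T_F;F-\varepsilon)=\Theta(\varepsilon^{-3/2}).$$

*Proof.* Define $\phi_0>\pi/4$ by $\ell\sin^2\phi_0=L$, so that $\ell\sin\phi_0\cos\phi_0=\sqrt{Lr}$.

For (a), each $\phi\in[\pi/4,\phi_0)$ admits an $F$ satisfying Eq. (11). As $\phi\uparrow\phi_0$, we have $e(T_R)\to0$ and $e(T_F)\to L-r>0$. Apply Theorem 2.

For (b), take $\phi=\phi_0$. Theorem 2 gives the forward-in count, and Appendix C.4 gives the reverse-in path. $\square$

A bus-sized example of (b) has $L=8$, $r=4.5$, $w=2.5$, $R=4.75$ and $F=0.5$. Its aisle is 8.7 m wide and its bay is 5.6 m by 13.5 m.

---

## 6. Claim boundary and future analytic work

The upper bounds in Theorem 1 cover all measurable steering histories in the ideal model. Each decimal in the proofs comes from evaluating a printed formula, so no search or certificate program is needed to check them.

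Theorem 1 leaves $A_1(T_R)$ in a bracket 9 mm wide, and it does not determine $A_K(T_F)$ for $K=3,4,5$. Theorem 2 concerns critical scenes, and the worked scene is not one of them. Its constants are not claimed to be sharp. Corollary 3(b) does not cover the worked car, for which we prove an unbounded ratio between two growing counts.

We make no claim about human judgments. The one-against-four window does supply a larger certified contrast for the experiments that Shavit proposes.

---

## Appendix A. Upper bounds in the worked scene

Throughout, $d>0$ and all runs are $d$-clear. Every monotonicity statement about $g,p,g',p'$ comes from Eq. (2).

### A.1 Runs from the start

**Lemma A1.** (a) On a reverse run from the start, $|\theta|<\pi/2$ and $g'\le-5.15$.

(b) On a forward run from the start, $|\theta|<\pi/2$, and

$$\theta\le0\ \Rightarrow\ L|\sin\theta|-I\cos\theta\le6-B-2d,\tag{A1}$$

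$$\theta\ge\gamma\ \Rightarrow\ p\ge-6+d+\rho_r,\tag{A2}$$

$$g\le-4.56\Rightarrow p>0.83,\qquad g\le-3.2\Rightarrow p>0.6,\qquad g\le-1.4\Rightarrow p>-0.12.\tag{A3}$$

*Proof.* In both parts, consider the run up to the first moment, if any, when $|\theta|=\pi/2$.

(a) Both $x$ and $g'$ are nonincreasing. Since $\sqrt{L^2+b^2}<3.75$, the body stays west of the mouth, inside the strip $-6\le y\le0$. By the symmetry of that strip, it suffices to exclude $\theta=\pi/2$. At the last earlier moment with $\theta=\alpha$, we have $N_y=p'+\rho_f\le0$. After that, $p'$ cannot rise. At $\theta=\pi/2$ this gives $V_y=p'-r<-6$, a collision.

(b) At heading 0 the upper side is longer than the mouth, so $p'\le-d-B$. While $\theta\le0$, $p'$ cannot rise, and $Q_y\ge-6+d$ gives (A1). This excludes $\theta=-\pi/2$. Applying $V_y\ge-6+d$ at the last moment with $\theta=\gamma$ gives (A2).

For (A3), let $n_0$ be the normal at the least heading attained so far. Then $u\cdot n_0\ge0$ throughout. Follow $C'$ up to a moment of least heading, where $C-C'=2Rn_0$, and follow $C$ afterwards. This gives $(C-C'_{\rm start})\cdot n_0\ge2R$, so

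$$(g+5.15)^2+(p+3+R)^2\ge4R^2.$$

Since $g\ge-5.15$ and $p+3+R>0$, (A3) follows.

Finally, suppose the run reaches $\theta=\pi/2$. By (A2), $Q=(g+B,p+L)$ is in the bay, so $g<-3.2$ then and at all earlier times. Take an earlier moment with $\psi=\alpha$. There $Q=(g+\rho_f,p)$ and $p>0.6$. Hence $g<-4.56$, and so $p>0.83$. The body point $Q+1.8n-2.3u$ then has $x<-1.42$ and $y>0.08$, inside the west quadrant. $\square$

Part (b) proves $A_0(T_F)=-\infty$.

### A.2 Reverse runs from the goal

**Lemma A2.** Let $d_1<d\le0.317$. On a reverse run from the forward-in goal, $\theta^*\le\theta\le\pi-\theta^*$. At every pose with $\theta\le\pi/2$,

$$g'\ge2R\sin\theta^*-R-(1.4+P)\tan\psi_e.\tag{A4}$$

*Proof.* Here $\gamma<\theta^*<62^\circ<\pi/2-\psi_e$. The far wall requires

$$p\ge H(\theta):=-6+d+\rho_r\cos(\theta-\gamma).$$

The function $H$ decreases on $[\gamma,\pi/2]$, and $H(\theta^*)=-P$. While $0<\theta<\pi$, both $p$ and $p'$ are nonincreasing. Lemma 1 therefore gives $p\le-P$ whenever $\psi\ge\psi_e$, so the heading cannot enter $(\gamma,\theta^*)$. Reflection gives the upper limit.

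Now take a pose with heading $\theta_f\le\pi/2$. Up to that pose, $\mathrm dg=\cot\theta\,\mathrm dp$, and $p$ falls from 1.4 to a value of at least $H(\theta_f)$. While $p>-P$, we have $\cot\theta\le\tan\psi_e$. When $p=H(v)$ with $v\in[\theta^*,\theta_f]$, the heading is at least $v$. Hence

$$g\ge-R-(1.4+P)\tan\psi_e-\int_{\theta^*}^{\theta_f}\rho_r\sin(v-\gamma)\cot v\,\mathrm dv.$$

The integrand is at most $2R\cos v$, and $g'=g+2R\sin\theta_f$. This gives (A4). $\square$

**Proof that $A_1(T_F)\le d_1$.** Otherwise some one-reversal path is $d$-clear for a $d\in(d_1,0.04]$. Its switch pose is reached by a reverse run from the start, and also by a reverse run from the goal. Lemmas A1(a) and A2 put its heading in $[\theta^*,\pi/2)$. The first gives $g'\le-5.15$, whereas (A4) gives $g'>-4$. $\square$

### A.3 The middle run

Let $d_2<d\le0.317$. Every $d$-clear pose with $\alpha\le\theta\le46^\circ$ satisfies

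$$N_y\le1.084,\qquad p'\le N_y-5.893,\qquad N_x\ge g'-0.921,\tag{A5}$$

$$N_x>g+4.6,\qquad N_y>p-0.185.\tag{A6}$$

All but the first inequality follow from Eqs. (3)–(4). For the first, note that the horizontal chord of the body at depth $v\le1.2$ below $N$ has length $v/(\sin\theta\cos\theta)\ge2v$. A chord at height $y\ge0$ has length at most $2.8-2d<2.168$.

**Lemma A3.** Follow a reverse run from the forward-in goal by a forward run. The heading stays in $(\alpha,\pi-\alpha)$. If the forward run ends with $\theta\le46^\circ$, then throughout that run

$$\theta<\pi/2,\qquad g'>2.06,\qquad p'>-d-\rho_f.\tag{A7}$$

*Proof.* Lemma A2 covers the reverse run. Consider a moment of the forward run with $\theta\le46^\circ$, the heading having stayed in $[\alpha,\pi-\alpha]$ so far. By (A5), $p'\le-4.809$ at that moment, and hence at all earlier moments of the run.

A pose with $\theta=\pi/2$ has $p'=y\ge-6+d+r>-4.784$. So the heading has been below $\pi/2$ throughout the run, and $g'$ has been nondecreasing.

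At the switch pose, (A4) gives $g'>2.06$. The far wall and $f_2(d)<0$ give

$$p'\ge-6+d+r\sin\theta-I\cos\theta\ge-P-2R\cos\theta^*>-d-\rho_f.$$

This proves (A7) up to the chosen moment.

If the heading reached $\alpha$, the corner $N=(g',p'+\rho_f)$ would be closer than $d$ to the east quadrant. Reflection excludes $\pi-\alpha$. $\square$

**Proof that $A_2(T_F)\le d_2$.** Otherwise some two-reversal path is $d$-clear for a $d\in(d_2,0.317]$. Let its switch poses be $q_1$ and $q_2$, in order. A forward run joins the start to $q_1$. A reverse run joins the goal to $q_2$, and a forward run joins $q_2$ to $q_1$. We derive incompatible bounds on $g(q_2)$.

*Step 1: the heading at $q_1$ lies in $(\alpha,46^\circ)$.* Suppose the run from the start reaches $46^\circ$. There $N_y>p+0.536$, so (A2) gives $N_y>-0.308>-d$. Hence $N_x<1.4$. Then (A6) and (A3) give $g<-3.2$ and $p>0.6$. Thus $N_y>1.13$, contradicting (A5). Lemma A3 supplies the lower limit, and (A7) now applies to the middle run.

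*Step 2: at $q_1$, the corner $N$ is east of the mouth.* By (A5) and (A7), $N_x>1.13$. If $N_x<1.4$, then (A6) and (A3) give $p>0.6$ and $N_y>0$. The corner would then be within $0.27<d$ of the east quadrant. Therefore $N_x\ge1.4$ and $N_y\le-d$.

Now (A6) gives $p<-0.13$, so $g>-1.4$ by (A3). Consequently

$$g'(q_1)>-1.4+2R\sin\alpha>3.25,\qquad p'(q_1)\le-d-5.893.$$

*Step 3: a lower bound on $g(q_2)$.* By (A7), $p'$ rises by less than 0.072 from $q_2$ to $q_1$. So $g'$ rises by less than $0.072\cot\alpha<0.1$, and $g'(q_2)>3.15$.

At $q_2$ the far wall requires $I\cos\theta-r\sin\theta\ge2d-0.107>0.525$. This forces $\theta<64^\circ$. Hence

$$g(q_2)>3.15-2R\sin64^\circ>-3.79,\qquad p(q_2)>H(64^\circ)>-2.8.$$

*Step 4: an upper bound on $g(q_2)$.* On the reverse run from the goal to $q_2$, we have $-2.8<p\le1.4$. At its last moment with $\theta=\pi/2$, we have $Q_y=p+L>0$. At $q_2$, we have $Q_y\le p'+\sqrt{L^2+I^2}<0$. At some moment in between, $Q_y=0$ and $Q_x\le1.084$. There

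$$g=Q_x-\sqrt{\rho_f^2-p^2}<-4.18.$$

After that moment $\theta<\pi/2$, so $g$ cannot increase. This contradicts Step 3. $\square$

### A.4 Reverse-in with one reversal

Suppose a reverse-in path with at most one reversal is 0.45-clear. Its reverse run begins at a pose with $-44^\circ<\theta<90^\circ$, by Lemma A1(b).

Read that run backward, as a forward run from the goal, and put $\omega=\theta+\pi/2$. Then $|\omega|$ must reach $46^\circ$. Reflecting this run in $x=0$ if necessary, assume that it first does so at $+46^\circ$. The far wall there requires

$$p\ge-5.55+L\cos46^\circ+B\sin46^\circ>0.37.$$

Since $p$ has been nonincreasing, the same bound holds at an earlier moment with $\omega=\gamma$. At that moment $V=(g-\rho_r,p)$ is in the bay, so $V_x\ge-0.95$.

The point $V+2.25n+0.78u$ is at distance 0.45 from the body. It has $x>1.405$ and $y>0.02$, so it is interior to the east quadrant. This contradiction proves $A_1(T_R)\le0.45$. $\square$

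---

## Appendix B. Witnesses in the worked scene

### B.1 Two preliminary checks

**Clearance of the sliding exit.** Let $d\in\{d_1,d_2,0.45\}$. The exit is $d$-clear down to heading $\theta^*$, and down to heading 0 when $d=d_1$. We check the obstacles in turn.

*Back and far walls.* We have $-P\le p\le1.4$, so $N_y\le5$. Equation (4) gives $V_y\ge-6+d$ on the stated headings.

*East quadrant.* On pieces 1 and 2, the body lies in $x\le1.4-d$. On piece 3, $Q$ is its extreme point in the direction $(\cos\nu,\sin\nu)$, and this direction separates it from the quadrant by $d$. On piece 4, it lies within $\rho_f$ of a centre at distance $\rho_f+d$ from the quadrant.

*West quadrant.* It suffices that $D\ge1.8+d$, where

$$D=(M_w-Q)\cdot n=(X+1.4)\cos\psi-Y\sin\psi=B+(g+1.4)\cos\psi-p\sin\psi.$$

On piece 1, $D\ge2.3-1.4\sin\psi$ and $\sin\psi\le(0.5-d)/1.8$, which is enough. On pieces 2 and 3, the bound $2Y\exp(-Y/L)<2.65$ gives

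$$D\ge(2.8-d)\cos\psi_e-2.65\,t.$$

For the three values of $d$, the right side exceeds 1.85, 2.16 and 2.26 respectively. On piece 4, $D$ increases with $\psi$, because $g+1.4<0$ and $p<0$.

**Joining the start.** Let $2\le g'\le4$ and $-6.6\le p'\le-6.2$. By the intermediate value theorem, some $\theta\in(0,6^\circ)$ solves

$$(g'+5.15)\sin\theta+(R-3-p')\cos\theta=2R.$$

Drive forward from the start at full left lock to this heading, then straight. This reaches a pose with right centre $(g',p')$. The axle height stays in $[-3,-2.34]$, so clearance exceeds 1.

Reflection in $y=-3$ gives a similar run to any left centre with $2\le g\le4$ and $0.2\le p\le0.6$. We call these **joining runs**.

### B.2 Forward-in

**One reversal, clearance $d_1$.** From the start, reverse at full right lock until $2R\cos\theta=3+R-P$. Continue in reverse at full left lock to heading 0. The axle ends at height $-P-R$, with $-10.32<x<-5.15$, and the body stays east of $x=-11.6$.

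On the first arc, $N_y\le-3-R+\rho_f<-0.89$, and $N$ falls on the second. The corner $V$ falls on the first arc. On the second, $V_y\ge-P-\rho_r=-6+d_1$.

Change gear and drive straight to $x=g^*$. Then follow the sliding exit backward into the bay.

**Two reversals, clearance $d_2$.** From the goal, follow the sliding exit to heading $\theta^*$. Then drive forward at full right lock, about the centre

$$C'=(g^*+2R\sin\theta^*,\,-d_2-\rho_f)\approx(2.51,-6.28).$$

The swept disc lies in $y\le-d_2$, and $V$ rises. Stop at the end pose of the joining run for $C'$ and retrace that run to the start. Read backward, this is the required path.

**Four and six reversals.** For $d=0.45$, begin with the sliding exit.

For $d=0.5$, reverse straight to $y=-3.765$ and take full left lock. The centre $(-R,-3.765)$ is more than $\rho_f+0.5$ from the east quadrant, and $D$ increases from 2.3 along this arc.

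In each case continue with alternating forward right-lock and reverse left-lock arcs, as listed below. The heading decreases throughout.

| $d$ | Gear | Centre | Final heading | Test value |
|---|---|---|---|---|
| 0.45 | reverse | (−4.0047, −3.4554) | 75.10° | 0.4519 |
| | forward | (3.4480, −5.4384) | 64.90° | 0.4561 |
| | reverse | (−3.5357, −2.1670) | 56.50° | 0.4575 |
| | forward | (2.8952, −6.4235) | joining heading | 0.4587 |
| 0.50 | reverse | (−3.8560, −3.7650) | 79.72° | 0.5007 |
| | forward | (3.7322, −5.1413) | 71.00° | 0.5019 |
| | reverse | (−3.5596, −2.6305) | 64.40° | 0.5029 |
| | forward | (3.3953, −5.9627) | 59.22° | 0.5017 |
| | reverse | (−3.2304, −2.0162) | 54.70° | 0.5010 |
| | forward | (3.0637, −6.4726) | joining heading | 0.5078 |

Each test value exceeds $d$. The following observations show that this suffices.

- On reverse arcs, the value is the final $V_y+6$. The corner $V$ falls on reverse arcs and rises on forward arcs, so these values control the far wall.
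- On the last arc, the value is $-p'-\rho_f$. It bounds the distance to both quadrants from below.
- On the other forward arcs, the value is the final $(M_e-z)\cdot u-L$, a lower bound on the distance to the east quadrant. For a centre $(x_c,y_c)$ this expression is $(1.4-x_c)\cos\theta-y_c\sin\theta-L$. It falls along these forward arcs and rises along the reverse arcs that follow them.
- Between the first and last arcs, $(M_w-z)\cdot u\ge L-2.8>0$. Since $\mathrm dD=-(M_w-z)\cdot u\,\mathrm d\theta$, the west bound $D$ keeps increasing.

Retracing the joining run completes paths with four and six reversals. Thus $A_4(T_F)\ge0.45$ and $A_6(T_F)=0.5$.

### B.3 Reverse-in

We describe exits from the goal, with $\omega=\theta+\pi/2\in[0,\pi/2]$. At these headings $Q$ is lowest and $V$ is westernmost. The distances to the east and west quadrants are at least

$$D_e=(M_e-z)\cdot n-b,\qquad D_w=(z-M_w)\cdot u-r.$$

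On a left-lock arc, $D_e\ge I-|C-M_e|$.

**One reversal, clearance 0.4412.** Drive forward at full left lock, then straight, so that $C$ moves from $(R,4.1)$ to $(3.8817,0.4061)$. This needs $\omega<0.007$, and the body stays in $|x|\le0.952$, $-3.3\le y\le5.01$.

Resume full left lock. On this arc,

$$V_x\ge g-\rho_r>-0.9588,\qquad Q_y\ge p-\rho_f>-5.5588,\qquad D_e>0.4412.$$

Finish by retracing the joining run.

**Three reversals, clearance 0.5.** Drive straight to $y=-0.95$, then use three full-lock arcs.

1. Go forward about $(R,-0.95)$ to $\omega=12^\circ$. The part of the body behind the axle lies within $\rho_r$ of this centre, which is more than $\rho_r+0.5$ from the west quadrant. The rest lies in $y\le-0.95$. Also $D_e\ge0.5$ and $Q_y>-5.47$.
2. Reverse about $(-3.6875,-2.5534)$ to $\omega=24^\circ$. Here $Q$ rises, $D_e>0.75$, and $D_w$ falls to a value above 0.502.
3. Go forward about $(3.3578,0.5833)$. Here $D_w$ rises, $D_e>0.9$ and $Q_y>-5.39$.

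Retracing the joining run proves $A_3(T_R)=0.5$.

---

## Appendix C. Derivation of the three-halves law

Implied constants depend only on the car unless stated otherwise. How small $\varepsilon$ must be may depend on the scene. Equation (11) gives $F<\ell$ and $\sin\phi,\cos\phi>w/\ell$, which makes the constants uniform over critical scenes.

### C.1 Three slacks

For reverse-in, rename the tail as the nose and reflect in $x=0$. This exchanges the gears. Both tasks then run from heading 0 to heading $\pi/2$, with the axle at distance $a$ from the trailing end. Here $a=r$ for forward-in and $a=L$ for reverse-in, so $e=\ell\sin^2\phi-a$.

Put $V=z-au-bn$, $Q=V+\ell u$ and $M_w=(-h,0)$. Define

$$\sigma_1=V_y+W-d,\qquad\sigma_2=h-d-Q_x,\qquad\sigma_3=(M_w-V)\cdot n-w-d.$$

For $0\le\theta\le\pi/2$, the distances to the far wall, east quadrant and west quadrant are at least $d+\sigma_1$, $d+\sigma_2$ and $d+\sigma_3$.

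With $d=F-\varepsilon$, substituting Eq. (12) gives

$$\sigma_1\cos\theta+\sigma_2\sin\theta+\sigma_3=G(\theta)+\varepsilon(1+\sin\theta+\cos\theta),\tag{C1}$$

$$G(\theta)=\bigl(1-\cos(\theta-\phi)\bigr)\bigl[\ell\sin(\theta+\phi)+\ell\sin\phi\cos\phi-w-F\bigr].$$

The square bracket lies between $w$ and $2\ell$. So $G(\theta)$ is comparable to $(\theta-\phi)^2$ on $[0,\pi/2]$.

Let $\xi=(M_w-z)\cdot u$ and $\eta=(M_w-z)\cdot n$ be the coordinates of the corner as seen from the car. Then

$$\eta=b+d+\sigma_3,\qquad\xi=E(\theta)+(\sigma_2-\varepsilon)\cos\theta-(\sigma_1-\varepsilon)\sin\theta,\tag{C2}$$

where

$$E(\theta)=(W-F)\sin\theta-(2h-F)\cos\theta+\ell\cos^2\theta-a,\qquad E(\phi)=e.$$

### C.2 The lower bound

Assume $e\ne0$, and consider the window of headings $|\theta-\phi|\le\sqrt\varepsilon$.

*Step 1: all three slacks are $O(\varepsilon)$ in the window.* Take a $d$-clear pose there. The far wall gives $\sigma_1\ge0$. By Eq. (11), for small $\varepsilon$,

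$$Q_y\ge\cos\phi\,(\ell\sin\phi\cos\phi-w-F)-O(\sqrt\varepsilon)>0.$$

So $Q$ is in the bay, and $\sigma_2\ge0$.

The segment $[V,Q]+(w+d)n$ is at distance $d$ from the body, so it avoids the interior of the west quadrant. Its upper end has $y>0$. Its lower end has

$$x\le-h-\ell\sin^2\phi\cos\phi+O(\sqrt\varepsilon)<-h.$$

It must therefore pass through $M_w$ or to its south-east, which says that $\sigma_3\ge0$. Equations (C1)–(C2) now give

$$\eta=b+d+O(\varepsilon),\qquad\xi=E(\theta)+O(\varepsilon).$$

*Step 2: crossing the window requires sideways progress.* Every successful path crosses the window, or its mirror image about heading $\pi/2$, modulo $2\pi$. After reflecting if necessary, take a subpath that stays in the window and joins its two ends.

Equation (1) gives $\mathrm d\eta=-\xi\,\mathrm d\theta$ and $\mathrm d\xi=\eta\,\mathrm d\theta-\mathrm ds$. Define

$$J=\eta+\int_\phi^\theta E(v)\,\mathrm dv.$$

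Then $|\mathrm dJ|=O(\varepsilon)\,|\mathrm ds|$. For small $\varepsilon$, $E$ has constant sign on the window and $|E|\ge|e|/2$. So $J$ changes by at least $|e|\sqrt\varepsilon-O(\varepsilon)$ along the subpath.

*Step 3: each run makes little progress.* Consider one run of the subpath, with length $S$ and net heading change $\Delta$. The definition of $J$ and the equation for $\mathrm d\xi$ give, respectively,

$$|e||\Delta|=O(\varepsilon+\varepsilon S),\qquad S=O(|\Delta|+\varepsilon+\varepsilon S).$$

Since $|e|\le\ell$, these imply $S=O(\varepsilon/|e|)$ for small $\varepsilon$. The run therefore changes $J$ by $O(\varepsilon^2/|e|)$.

By Step 2, the number of runs is at least a constant multiple of $e^2\varepsilon^{-3/2}$. $\square$

### C.3 The upper bound

*Step 1: a reference curve.* For $0\le\theta\le\pi/2$, let $q(\theta)=(z(\theta),\theta)$ be the pose whose slacks at $d=F$ are $\sigma_1=\sigma_2=\lambda(\theta-\phi)^2$. For a small constant $\lambda\in(0,1)$, Eq. (C1) gives $\sigma_3\ge\lambda(\theta-\phi)^2$.

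The distance to the back wall is at least $F+W-w-\sigma_1$, and $W-w\ge G(0)$. After decreasing $\lambda$, the pose therefore has clearance at least

$$F-\varepsilon+\lambda\delta,\qquad\text{where }\delta=\varepsilon+(\theta-\phi)^2.$$

The curve $z(\theta)$ has bounded first and second derivatives. Along it, $\mathrm d\eta/\mathrm d\theta=-(\mathrm dz/\mathrm d\theta)\cdot n-\xi$. At $\theta=\phi$ the left side vanishes and $\xi=e$. Hence

$$\left|\frac{\mathrm dz}{\mathrm d\theta}\cdot n\right|\le|e|+O(\sqrt\delta).$$

*Step 2: one admissible step.* Let $\tau=c\,\delta^2/(|e|+\sqrt\delta)$, with $c$ a small constant. We move from $q(\theta)$ to $q(\theta+\tau)$. First correct the heading with one full-lock arc, then the longitudinal position with a straight segment. These have length $O(\tau)$ and leave a sideways error of $O(c\delta^2)$.

Four full-lock arcs of length $v$ remove this error: forward-left, forward-right, reverse-left and reverse-right, or their mirror images. Their net effect is a pure sideways shift of $4R(1-\cos(v/R))$ (Shavit, 2026, Eqs. 78–79). Thus $v=O(\sqrt c\,\delta)$.

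The whole step has at most six runs and moves every body point by $O(\sqrt c\,\delta)$. For small $c$, it keeps clearance above $F-\varepsilon$.

*Step 3: the count.* The quantity $\delta$ changes by a bounded factor over each step. Truncating the last step at $\pi/2$, the number of steps is

$$O\left(1+\int_0^{\pi/2}\frac{|e|+\sqrt\delta}{\delta^2}\,\mathrm d\theta\right)=O\bigl(|e|\varepsilon^{-3/2}+\varepsilon^{-1}\bigr).$$

Straight segments and small sideways shifts join the start to $q(0)$ with clearance above $F$. Further shifts align $q(\pi/2)$ with the goal, and a final straight segment arrives with clearance $F$. These connections depend on the start and goal but not on $\varepsilon$. A first-gear rule costs at most one more reversal. This proves Theorem 2. $\square$

### C.4 The one-reversal path of Corollary 3(b)

Take $a=L$ and $\phi=\phi_0$, and put $\varrho=\sqrt{Lr}$. Turn left from heading 0 to $\pi/2$ about the point

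$$Z=M_w+(\varrho-w-F)(-\sin\phi,\cos\phi),$$

with axle radius $\varrho-b\ge R$. Then $V=Z-Lu-\varrho n$ and $Q=Z+ru-\varrho n$. At $d=F$, Eq. (12) gives

$$(\sigma_1,\sigma_2,\sigma_3)=\bigl(1-\cos(\theta-\phi)\bigr)\,\bigl(\ell\sin\phi,\ \ell\cos\phi,\ \varrho-w-F\bigr).$$

All three slacks are nonnegative, and they are positive at both ends of the arc. The body stays at height at most $Z_y+r<\ell$, clear of the back wall.

Continue straight until the back wall is at distance $F$. This defines an admissible goal. Every pose with heading 0 on the horizontal line through the first pose of the arc is an admissible start.

From such a start, move west along the line until the car is behind the first pose of the arc, change gear once, and follow the path into the bay. Undoing the relabelling of C.1 gives a reverse-in path that opens forward, reverses once and keeps clearance $F$. Parity excludes zero reversals. $\square$
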